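\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\rad}{rad}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Risk}{\mathcal{R}_g}
\newcommand{\RPA}{\hat f_{\mathrm{RPA}}}

\title{Minimax Node Regression on Latent Position Random Graphs\\ for Every Monotone Link}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In node regression, the label of one node of a graph is predicted from noisy labels at the other $n$ nodes. For a Latent Position Model in dimension $d$, with length-scale $h_g$, degrees of order $D$ and an $a$-H\"older regression function, averaging over neighbors is known to have risk $O(h_g^{2a}+1/D)$.

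We determine the best possible risk, separately for each monotone, compactly supported link, when the latent density is bounded above and below on a convex body. It is of order $n^{-2a/(2a+d)}+r_\star^{2a}+e^{-\Theta(D)}$, where $r_\star$ is defined by a one-dimensional integral of the link and ranges from $h_g/D$ to $h_g/\sqrt D$. The bounds hold at every sparsity and contain no logarithmic loss.

One estimator attains this rate without knowing the link, the length-scale, the sparsity, the density or the smoothness. It averages labels over a partition of the nodes that is refined by testing. It relies on exhaustive search, so the result is information-theoretic.
\end{abstract}

\section{Introduction}

Consider a graph on $n+1$ nodes in which the first $n$ carry real labels $y_i=f(x_i)+\epsilon_i$. The positions $x_i\in\mathbb R^d$ are hidden, nearby nodes tend to be linked, and we wish to predict $f(x_{n+1})$. With observed positions and an $a$-H\"older function $f$, the optimal risk would be $\tau_\star^{2a}$, where $\tau_\star=n^{-1/(2a+d)}$. We ask how much is lost when only the graph is seen.

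\citet{GKBD} analyze the \emph{Graphical Nadaraya-Watson} (GNW) estimator, the mean label of the neighbors of node $n+1$. For a graph with length-scale $h_g$ and degrees of order $D$, their main risk bound is
\begin{equation}\label{eq:gnw}
\Risk(\hat f_{\mathrm{GNW}},f)\lesssim h_g^{2a}+\frac1D .
\end{equation}
This can be of order $\tau_\star^{2a}$ only if $h_g\asymp\tau_\star$. They reach the classical rate in a few further cases by estimating latent distances. They leave open the characterization of all such cases, and minimax lower bounds.

\paragraph{The resolution of the graph}
We answer both questions for monotone links on convex domains. To each link we attach a \textbf{resolution} $r_\star$, the distance by which a node must move before the law of its edges changes appreciably. Theorem~\ref{thm:main} shows that the minimax risk is of order
\begin{equation}\label{eq:rate}
n^{-\frac{2a}{2a+d}}+r_\star^{2a}+e^{-\Theta(D)} .
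\end{equation}
For $D\ge1$ we always have $r_\star\lesssim h_g/\sqrt D$. Thus the first term of \eqref{eq:gnw} gains a factor of at least $D^{-a}$ and the second becomes exponentially small, until the classical rate is met. The risk is not a function of $n$, $h_g$ and $D$ alone: a link with a jump has $r_\star\asymp h_g/D$, and every exponent of $D$ between $1/2$ and $1$ occurs.

\paragraph{Refined Partition Averaging (RPA)}
Our estimator groups the nodes using the graph and averages labels within groups. A first partition, accurate at scale $h_g$, comes from the expansion of the graph. Its error is then halved repeatedly, each time with a fresh portion of the edges. At each step the current partition gives a short description of the unknown positions. This keeps the number of hypotheses small enough to avoid logarithmic factors.

\subsection{Background on the Latent Position Model}

We use the Latent Position Model \citep{Hoff} in the form studied by \citet{GKBD}. The positions $X=(x_1,\dots,x_{n+1})$ are i.i.d.\ with a density $p$ supported on $Q$. Given $X$, the entries $a_{il}$, $i<l$, of the adjacency matrix $A$ are independent, and
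\[
\mathbb P(a_{il}=1\mid X)=\alpha K(\delta_{il}/h_g),\qquad \delta_{il}=\|x_i-x_l\|,\quad 0<\alpha\le1 .
\]
We put $D=n\alpha h_g^d$. The bound \eqref{eq:gnw} is their ``Risk bound 1''. It holds under Assumption~\ref{ass:labels} below and the conditions
\begin{equation}\label{eq:old}
\tfrac12\mathbb I[t\le M_1]\le K(t)\le\mathbb I[t\le1],\qquad p\ge p_0\text{ on }Q,\qquad |Q\cap B_r(x)|\ge c_0|B_r(x)|,
\end{equation}
the last for all $x\in Q$ and all $r$ up to a radius exceeding $M_1h_g$. Here $h_g$ has been rescaled so that $K$ vanishes beyond $1$.

\subsection{Framework and Notation}

Let $n\ge3$ and $N=n+1$. An estimator $\hat f$ is a possibly randomized function of $(A,y_1,\dots,y_n)$. Its global risk is $\Risk(\hat f,f)=\E(\hat f-f(x_N))^2$. The positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $d$ and on the constants in Assumptions~\ref{ass:labels}--\ref{ass:design}. A \emph{dyadic} number is an integer power of two. For dyadic $r\le1$, the \emph{$r$-cubes} are the $r^{-d}$ half-open grid cubes of side $r$ that tile $[0,1)^d$. We write $\log_+=\max(\log,0)$.

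\subsection{Related work}

The closest work is \citet{GKBD}. \citet{Tang} prove consistency of node classification on latent position graphs, and \citet{KV} study generalization on them. \citet{Green} obtain classical rates on neighborhood graphs built by the statistician from observed covariates.

Latent distances have been estimated by \citet{AC}, \citet{Dani} and \citet{GIV}, among others. \citet{HJMa} treat manifolds, with a fixed link that is bi-Lipschitz near zero and $\alpha n\ge(\log n)^{\log\log n}$. Given a coarse clustering, they recover distances with error $(\alpha n)^{-2/(d+5)}$ up to logarithms, and within constant factors down to the scale $\log^2n/\sqrt{\alpha n}$. \citet{HJMb} find clusters of radius $r$ by exhaustive search in metric measure spaces; in dimension $d$ they need $\alpha nr^{d+2}\gtrsim\log n$. These results cover more general spaces than ours and are uniform over the nodes. For fixed $h_g$, our resolution is at most of order $(\alpha n)^{-1/2}$ and can be $(\alpha n)^{-1}$. We also allow shrinking length-scales, bounded degrees and discontinuous links.

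Several of our tools are borrowed. Estimation by pairwise tests is due to Le Cam and Birg\'e \citep[see][]{Birge}. The role of the Hellinger modulus in non-regular location problems is classical \citep{IH}. Nodes are compared through rows of the probability matrix in \citet{ZLZ}. Refinement with fresh edges appears in \citet{ABH} and \citet{GIV}. Our first partition minimizes a variant of the spread constant of \citet{ABS}, and its analysis uses the fact that expansion implies concentration \citep{AM}.

\subsection{Outline}

Section~\ref{sec:minimax} states the main theorem and its consequences. Section~\ref{sec:rpa} constructs RPA and proves the upper bound. The supporting lemmas and the lower bounds are proved in the Appendix.

\section{The minimax risk of node regression}\label{sec:minimax}

\begin{assumption}[\textbf{Labels}]\label{ass:labels}
The function $f$ belongs to the class $\mathcal F$ defined by $|f|\le B$ and $|f(x)-f(z)|\le L\|x-z\|^a$ on $Q$, where $0<a\le1$. The $\epsilon_i$ are independent, centered, of variance at most $\sigma^2$, and independent of $(X,A)$.
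\end{assumption}

\begin{assumption}[\textbf{Monotone link}]\label{ass:link}
$K$ is nonincreasing, $K(0)=1$, and $\frac12\mathbb I[t\le M_1]\le K(t)\le\mathbb I[t\le1]$. If $d=1$, we also require $K(t)\ge1-M_0t$.
\end{assumption}

\begin{assumption}[\textbf{Design}]\label{ass:design}
$Q\subset[0,1)^d$ is compact and convex, and contains a ball $B_{r_0}(z_0)$ with $r_0\ge8h_g$. On $Q$ we have $0<p_0\le p\le p_1$.
\end{assumption}

Neither $K$ nor $p$ needs to be continuous. Bernoulli laws with means $\sin^2\psi$ and $\sin^2\psi'$ have Hellinger affinity $\cos(\psi-\psi')$, so we describe the link by its angle
\[
\theta(t)=\arcsin\sqrt{\alpha K(t/h_g)}\quad(t\ge0),\qquad \theta(t)=\theta(0)\quad(t<0).
\]
The \emph{information modulus} and the \emph{resolution} are
\[
I(r)=n\int_0^\infty[\theta(t)-\theta(t+r)]^2t^{d-1}dt,\qquad r_\star=\sup\{r\in(0,h_g]:I(r)\le1\}.
\]

\begin{theorem}[\textbf{Minimax risk for every link}]\label{thm:main}
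There is an estimator $\RPA$, depending only on $d,B,M_0,M_1,r_0,p_0,p_1$, such that under Assumptions~\ref{ass:labels}--\ref{ass:design}
\begin{equation}\label{eq:upper}
\Risk(\RPA,f)\le C\Big(n^{-\frac{2a}{2a+d}}+r_\star^{2a}+e^{-cD}\Big).
\end{equation}
Conversely, fix any $K,\alpha,h_g,p$ satisfying these assumptions, and let $\epsilon_i\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$. Every estimator, even one that knows $K,\alpha,h_g,p$, satisfies
\begin{equation}\label{eq:lower}
\sup_{f\in\mathcal F}\Risk(\hat f,f)\ge c\Big(n^{-\frac{2a}{2a+d}}+r_\star^{2a}+e^{-CD}\Big).
\end{equation}
Under Assumption~\ref{ass:labels} and \eqref{eq:old} alone, $\RPA$ still satisfies \eqref{eq:gnw}.
\end{theorem}

\subsection{The information modulus}

Let $h$ be the dyadic number in $[h_g,2h_g)$. An \emph{$h$-link} is an angle function with length-scale $h$, any $\alpha\in(0,1]$, and a kernel satisfying Assumption~\ref{ass:link} with constants $M_1/2$ and $2M_0$. The true $\theta$ is an $h$-link. Put
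\[
\omega_r(t)=\theta(t-5dr)-\theta(t+5dr).
\]

\begin{lemma}[\textbf{Modulus lemma}]\label{lem:modulus}
For every $h$-link, all $0<r\le s\le h$ and all $x,x'\in Q$:
\begin{itemize}
\item[(a)] $I(h)\asymp n\alpha h^d$ and $c\,(s/r)I(r)\le I(s)\le4(s/r)^2I(r)$;
\item[(b)] $n\int_{\mathbb R^d}\omega_r(\|z\|)^2dz+nr^d\sup_t\omega_r(t)^2\lesssim I(r)$;
\item[(c)] $n\int_Q[\theta(\|z-x\|)-\theta(\|z-x'\|)]^2dz\gtrsim I(\|x-x'\|\wedge h)$.
\end{itemize}
\end{lemma}

By (a), $h_g/D\lesssim r_\star\lesssim h_g/\sqrt D$ for $D\ge1$. Hence the exponential terms are negligible once $D\ge C\log(1/h_g)$, and \eqref{eq:upper} and \eqref{eq:lower} then agree up to a constant factor. For smaller $D$ they differ also in the constant of the exponent.

\begin{corollary}[\textbf{Explicit resolutions}]\label{cor:examples}
Let $D\ge2$, and let constants depend on $K$. If $K$ has a jump in $(0,1]$, then $r_\star\asymp h_g/D$. If $K(t)=(1-t)_+^\gamma$, and $d\ge2$ or $\alpha\le1/2$, then
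\[
r_\star\asymp
\begin{cases}
h_gD^{-1/(1+\gamma)}&\text{if }0<\gamma<1,\\
h_g(D\log D)^{-1/2}&\text{if }\gamma=1,\\
h_gD^{-1/2}&\text{if }\gamma>1.
\end{cases}
\]
\end{corollary}

\subsection{Discussion}

Theorem~\ref{thm:main} tells us when the classical rate is attainable as $n\to\infty$. Degrees $D\gtrsim\log n$ are necessary. When $D\ge C\log n$, the rate is attainable \emph{if and only if} $r_\star\lesssim\tau_\star$. For $\alpha=1$ and $d\ge2$ the last condition is automatic, because $h_g/\sqrt D\le n^{-1/d}$. In comparison, \citet{GKBD} obtain the classical rate for the indicator link when $D\gtrsim n^{(d+1)/(2d+4a)}$.

At the other extreme, fix $h_g$ and let $\alpha\to0$. The right side of \eqref{eq:gnw} does not tend to zero. For a link with a jump, the minimax risk is of order $\tau_\star^{2a}+D^{-2a}$, however slowly $D$ grows.

Some geometric condition beyond \eqref{eq:old} is needed to improve on \eqref{eq:gnw}.

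\begin{proposition}[\textbf{Disconnected domains}]\label{prop:disconnected}
Let $\alpha=1$, $K=\mathbb I[t\le1]$, $h_g\le1/100$, $D\ge1$, and $\epsilon_i\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$. There is a uniform density satisfying \eqref{eq:old}, with constants depending only on $d$, for which the minimax risk is at least $c(h_g^{2a}+1/D)$.
\end{proposition}

\section{The Refined Partition Averaging (RPA) estimator}\label{sec:rpa}

For dyadic $h,\tau\in[1/n,1]$ we construct a partition $\Pi_{h,\tau}$ of all $N$ nodes into at most $\tau^{-d}$ groups. We analyze it for the correct $h\in[h_g,2h_g)$. Both parameters are selected from the data in Section~\ref{sec:risk}. Until then, constants do not depend on $a,L,B,\sigma$.

For an array $\xi$ of $N$ points of $[0,1)^d$, let $\Pi_\tau(\xi)$ group the nodes by $\tau$-cube. For any partition $\Pi$, let $u_i(\Pi,\xi)$ be the distance from $\xi_i$ to the coordinatewise lower median of its group $G(i)$. We measure accuracy by the trimmed \emph{radius}
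\[
\rad(\Pi)^2=\min_{|E|\le\tau^{-d}}\frac1N\sum_{i\notin E}u_i(\Pi,X)^2 .
\]
For any centers $o_G$ and any $s>0$,
\begin{equation}\label{eq:median}
\#\{i:u_i(\Pi,\xi)>2ds\}\le2\,\#\{i:\|\xi_i-o_{G(i)}\|>s\}.
\end{equation}
Indeed, if more than half of $G$ is within $s$ of $o_G$, its median is within $\sqrt d\,s$ of $o_G$. Otherwise at least half of $G$ is counted on the right.

Give each pair of nodes an independent color: $0$ with probability $1/2$, $j$ with probability $2^{-j/4}$ for each integer $j\ge j_0$, and no color otherwise. The large constant $j_0$ is fixed last.

\subsection{A coarse partition}

Call $\xi$ \emph{compatible} if $\|\xi_i-\xi_l\|\le h$ for every edge of color $0$. The true array $X$ is compatible. The quantity
\[
W(\Pi)=\sup_{\xi\text{ compatible}}\Big(\frac1N\sum_iu_i(\Pi,\xi)^{10}\Big)^{1/10}
\]
is therefore an observable upper bound on $\rad(\Pi)$. Our initial partition minimizes $W$ among partitions with at most $\tau^{-d}$ groups.

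\begin{lemma}[\textbf{Coarse bound}]\label{lem:coarse}
There are constants $c_*,C_0,D_0>0$ such that, if $D\ge D_0$ and $\tau\le he^{c_*D}$, then with probability at least $1-Ce^{-c_*D}$,
\[
W(\Pi_\tau(X))\le C_0\max(\tau,h,e^{-c_*D}).
\]
\end{lemma}

If $\tau\ge h$, we take $\Pi_{h,\tau}$ to be the initial partition.

\subsection{Refinement below the length-scale}

If $\tau<h$, let $j_1$ be the least integer with $2^{j_1}\tau\ge C_0h$. We run stages $j=j_1,j_1-1,\dots,j_0$ (none if $j_1<j_0$) and call the last partition $\Pi_{h,\tau}$. The analysis in this subsection assumes
\begin{equation}\label{eq:fine}
\max(r_\star,e^{-c_*D})<\tau<h,\qquad n\tau^d\ge\log^5n .
\end{equation}
Stage $j$ receives a partition $\Pi$ and sets
\[
\rho=2^j\tau\le2C_0h,\qquad w=2^{-j/2},\qquad\text{so that }\tau=w^2\rho .
\]
Its purpose is to turn radius $\rho$ into radius $\rho/2$. Its \emph{levels} are the dyadic $r$ with
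\begin{equation}\label{eq:levels}
w\rho\le r\le\min\big\{h/\Lambda_0,\ \rho\,(n\tau^d/\log n)^{1/2}\big\},
\end{equation}
where the constant $\Lambda_0$ is chosen in Lemma~\ref{lem:rows}. The upper limit is at least $c\rho$, so levels exist when $j_0$ is large. By \eqref{eq:fine}, $r_\star<\tau<h_g$, hence $I(\tau)>1$. Lemma~\ref{lem:modulus}(a) then gives, at every level,
\begin{equation}\label{eq:signal}
wI(r)\gtrsim\frac{wr}{\tau}=\frac r{w\rho}\ge1 .
\end{equation}

\paragraph{Regular configurations}
A \emph{configuration} is an array of $N$ points of $[0,1)^d$ together with an $h$-link. For $i\ne k$, let $V_{ik}$ be the set of $l\notin\{i,k\}$ for which $\{i,l\}$ and $\{k,l\}$ both have color $j$. Each such $l$ belongs to $V_{ik}$ with probability $w$. Define the row distance
\[
H_{ik}^2=\sum_{l\in V_{ik}}[\theta(\delta_{il})-\theta(\delta_{kl})]^2 .
\]
A configuration is \emph{regular} if, with $\delta,\omega,I,H$ computed from it, the following hold for all $i\ne k$ and all dyadic $r\in[w\rho,h]$:
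\begin{itemize}
\item[(R1)] $\sum_{l\in V_{ik}}\omega_r(\delta_{il})^2\le C_1wI(r)$;
\item[(R2)] $H_{ik}^2\ge wI(\delta_{ik}\wedge h)/C_1$ whenever $\delta_{ik}\ge w\rho$;
\item[(R3)] every $r$-cube contains at most $C_1nr^d$ of the points.
\end{itemize}
The constant $C_1$ is chosen in Lemma~\ref{lem:truth}.

\paragraph{Brackets}
The input partition restricts the positions that need to be considered. At scales $r\gg\rho$, describing them costs much less than one bit per node.

\begin{lemma}[\textbf{Entropy bound}]\label{lem:entropy}
For $\tau\le r\le1$ there is a set $\mathcal Z_r$ of arrays, determined by $(\Pi,\tau,\rho,r)$, with
\[
\log|\mathcal Z_r|\lesssim N(\rho/r)^2\big(1+\log_+(r/\rho)\big)+\tau^{-d}\log n,
\]
such that $\rad(\Pi)\le\rho$ implies $\max_i\|z_i-x_i\|\le r$ for some $z\in\mathcal Z_r$.
\end{lemma}

Round an $h$-link to $\theta_r(t)=\lfloor n\theta(r\lceil t/r\rceil)\rfloor/n$. There are at most $(2n)^{1+1/r}$ rounded links. A \emph{bracket} at level $r$ is a pair $\beta=(z,\vartheta)$, where $z\in\mathcal Z_r$ and $\vartheta$ is a rounded link. It assigns to $\{i,l\}$ the interval of angles
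\[
\beta_{il}=\Big[\vartheta(\|z_i-z_l\|+2r),\ \tfrac\pi2\wedge\big(\vartheta(\|z_i-z_l\|-3r)+\tfrac1n\big)\Big].
\]
It \emph{covers} a configuration $(X,\theta)$ if $\vartheta=\theta_r$ and $\max_i\|z_i-x_i\|\le r$. Since $\theta(t+r)-1/n\le\theta_r(t)\le\theta(t)$, we then have
\begin{equation}\label{eq:cover}
\theta(\delta_{il})\in\beta_{il},\qquad \operatorname{length}(\beta_{il})\le\omega_r(\delta_{il})+2/n .
\end{equation}
By \eqref{eq:levels}, $\tau^{-d}\log n\le N(\rho/r)^2$. So for a suitable constant $C_2\ge2$, there are at most $e^{\ell(r)}$ brackets at level $r$, where
\[
\ell(r)=C_2N(\rho/r)^2\big(1+\log_+(r/\rho)\big)\ge2\log n .
\]

\paragraph{Tests}
For two brackets $\beta,\beta'$ at one level, let $g_{il}$ be the distance between the intervals $\beta_{il}$ and $\beta'_{il}$. Let $\Gamma(\beta,\beta')=\sum g_{il}^2$, summed over pairs of color $j$. On those pairs with $g_{il}>0$, let $\psi_{il}\in\beta_{il}$ and $\psi'_{il}\in\beta'_{il}$ be the nearest endpoints. We say that $\beta$ \emph{beats} $\beta'$ if the corresponding entries of $A$ have strictly larger likelihood under the means $\sin^2\psi_{il}$ than under $\sin^2\psi'_{il}$. A \emph{winner} is a bracket $\beta$ that beats every $\beta'$ with $\Gamma(\beta,\beta')>4\ell(r)$. Any two winners satisfy $\Gamma\le4\ell(r)$.

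A configuration is \emph{plausible} if it is regular and is covered by a winner at every level. \textbf{Stage $j$ outputs a partition $\Pi_\tau(\hat X)$ that minimizes $W$ over the plausible configurations $(\hat X,\hat\theta)$.} If there is none, it outputs $\Pi$.

\begin{lemma}[\textbf{The truth is plausible}]\label{lem:truth}
For a suitable $C_1$, independent of $\Lambda_0$ and $j_0$, the probability that $\rad(\Pi)\le\rho$ but $(X,\theta)$ is not plausible is at most $Cn^{-2}\log n$.
\end{lemma}

The central step compares two plausible configurations. Their links may differ, so we must first show that their moduli are comparable.

\begin{lemma}[\textbf{Comparison lemma}]\label{lem:rows}
There are constants $\Lambda_0,C_3$, independent of $j_0$, such that if $(X,\theta)$ and $(\hat X,\hat\theta)$ are plausible, then at every level $r$,
\[
\#\{i:u_i(\Pi_\tau(\hat X),X)>C_3r\}\le\frac{16\,\ell(r)}{wI(r)} .
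\]
\end{lemma}

\begin{proof}
Hats denote quantities computed from $(\hat X,\hat\theta)$. Take winners covering the two configurations at level $r$. Call $i$ \emph{good} if $\sum_lg_{il}^2\le wI(r)$, the sum being over pairs of color $j$. At most $8\ell(r)/(wI(r))$ nodes are not good. We may assume that at least $N/2$ are good, since otherwise the claim is trivial. By \eqref{eq:cover},
\[
|\theta(\delta_{il})-\hat\theta(\hat\delta_{il})|\le g_{il}+\omega_r(\delta_{il})+\hat\omega_r(\hat\delta_{il})+4/n .
\]
The triangle inequality in $\ell^2(V_{ik})$, with (R1) and \eqref{eq:signal}, gives
\begin{equation}\label{eq:transfer}
|H_{ik}-\hat H_{ik}|^2\lesssim w\big(I(r)+\hat I(r)\big)\qquad\text{for good }i\ne k .
\end{equation}
We use two facts about any regular configuration. For dyadic $s\in[r,h]$, (R1) gives
\begin{equation}\label{eq:near}
x_i,x_k\text{ lie in one $s$-cube}\quad\Longrightarrow\quad H_{ik}^2\le C_1wI(s).
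\end{equation}
For $T\ge1$, (R2) and the lower bound in Lemma~\ref{lem:modulus}(a) give
\begin{equation}\label{eq:far}
H_{ik}^2\le TwI(r)\quad\Longrightarrow\quad\delta_{ik}\wedge h\le CTr .
\end{equation}

Let $\Lambda\in[1,\Lambda_0]$ be dyadic, and suppose that $\hat I(r)>I(\Lambda r)$. Take good $i,k$ with $x_i,x_k$ in one $\Lambda r$-cube. By \eqref{eq:near} and \eqref{eq:transfer}, $\hat H_{ik}^2\lesssim w\hat I(r)$. By \eqref{eq:far}, $\hat\delta_{ik}\wedge h\le C'r$, with $C'$ independent of $\Lambda$ and $\Lambda_0$. If $\Lambda_0>C'$, this means $\hat\delta_{ik}\le C'r$. The points $\hat x_i$ of the good nodes thus lie in $(\Lambda r)^{-d}$ balls of radius $C'r$. By (R3) there are at most $C\Lambda^{-d}n$ of them. Fixing $\Lambda$ large makes this less than $N/2$, a contradiction. Hence
\[
\hat I(r)\le I(\Lambda r)\le4\Lambda^2I(r).
\]

Now take good $i,k$ in one group of $\Pi_\tau(\hat X)$. Then $\hat x_i,\hat x_k$ lie in one $r$-cube, so \eqref{eq:near} and \eqref{eq:transfer} give $H_{ik}^2\lesssim\Lambda^2wI(r)$. By \eqref{eq:far}, $\delta_{ik}\le C\Lambda^2r$ once we fix $\Lambda_0>C\Lambda^2$. Apply \eqref{eq:median}, centering each group at one of its good nodes when it has one.
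\end{proof}

\begin{proposition}[\textbf{Contraction}]\label{prop:contraction}
Let $j_0$ be a large enough constant. If $W(\Pi_\tau(X))\le C_0h$ and $(X,\theta)$ is plausible at stage $j$, the output $\hat\Pi$ of that stage has $\rad(\hat\Pi)\le\rho/2$.
\end{proposition}

\begin{proof}
Write $u_i=u_i(\hat\Pi,X)$. Lemma~\ref{lem:rows} and \eqref{eq:signal} give, at every level,
\begin{equation}\label{eq:tail}
\#\{i:u_i>C_3r\}\lesssim Nw(\rho/r)^3\big(1+\log_+(r/\rho)\big).
\end{equation}
Let $R\gtrsim\rho$ be the largest level, and let $r_1$ be the dyadic number in $[w^{1/3}\rho,2w^{1/3}\rho)$. For large $j_0$, $r_1$ is a level and $r_1\le\rho$. Put $E=\{i:u_i>C_3R\}$. Multiplying \eqref{eq:tail} by $r^2$ and summing over the levels $r\ge r_1$, we get
\[
\frac1N\sum_{i\notin E}u_i^2\lesssim r_1^2+\frac{w\rho^3}{r_1}\lesssim w^{2/3}\rho^2 .
\]
Also $|E|\lesssim Nw(\rho/R)^{5/2}$ by \eqref{eq:tail}. By \eqref{eq:levels}, one of two cases holds.

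If $R\ge\frac12\rho(n\tau^d/\log n)^{1/2}$, then $n\tau^d\ge\log^5n$ gives $|E|\lesssim w\tau^{-d}$. For large $j_0$, the set $E$ can be discarded in the definition of the radius.

If $R\ge h/(2\Lambda_0)$, we use $W(\hat\Pi)\le W(\Pi_\tau(X))\le C_0h$. H\"older's inequality gives
\[
\frac1N\sum_{i\in E}u_i^2\le(|E|/N)^{4/5}(C_0h)^2\lesssim w^{4/5}\rho^2 .
\]
In both cases $\rad(\hat\Pi)^2\le Cw^{2/3}\rho^2$ with $C$ independent of $j_0$. Since $w\le2^{-j_0/2}$, the claim follows.
\end{proof}

\begin{theorem}[\textbf{Partition bound}]\label{thm:partition}
Let $D\ge D_0$. Suppose that $h\le\tau\le he^{c_*D}$, or that \eqref{eq:fine} holds. With probability at least $1-C(e^{-c_*D}+1/n)$,
\[
\rad(\Pi_{h,\tau})\lesssim\tau+e^{-c_*D}.
\]
\end{theorem}

\begin{proof}
The first case follows from Lemma~\ref{lem:coarse}. In the second, that lemma gives $W(\Pi_\tau(X))\le C_0h$, so the initial radius is at most $2^{j_1}\tau$. Apply Lemma~\ref{lem:truth} and Proposition~\ref{prop:contraction} at each of the $O(\log n)$ stages. The final radius is at most $2^{j_0}\tau$.
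\end{proof}

\subsection{Global risk}\label{sec:risk}

We now define $\RPA$. Relabel the nodes uniformly at random, compute $\Pi_{h,\tau}$ for all dyadic $h,\tau\in[1/n,1]$, and undo the relabeling. Let $n_1=\lfloor n/3\rfloor$. Nodes $1,\dots,n_1$ are used for training, and the next $n_1$ for validation.

Each partition gives a \emph{candidate}, which predicts at a non-training node the mean training label of its group. One more candidate, GNW, predicts the mean training label of its neighbors. Empty means are $0$, and all predictions are clipped to $[-B,B]$. The estimator $\RPA$ is the prediction at node $N$ of the candidate with the least squared error on the validation nodes.

\begin{lemma}[\textbf{Averaging and selection}]\label{lem:select}
Under Assumption~\ref{ass:labels}, $\Risk(\RPA,f)$ is at most $12$ times the risk of any candidate, plus $C\log^2n/n$. If $Q$ is compact and convex, the candidate given by $\Pi_{h,\tau}$ has risk at most
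\[
4L^2\,\E\big[\rad(\Pi_{h,\tau})^{2a}\big]+\frac C{n\tau^d}.
\]
\end{lemma}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
The risk never exceeds $4B^2$, so for \eqref{eq:upper} we may assume that $n$ and $D$ are large. Let $\tau_0\le1$ be the least dyadic number strictly above $\max(\tau_\star,r_\star,e^{-c_*D})$. If $\tau_0<h$, take $\tau=\tau_0$, which satisfies \eqref{eq:fine}. Otherwise let $\tau$ be the largest dyadic number not above $\min(\tau_0,he^{c_*D})$, so that $\tau\ge h$. As $nh^d\ge D\ge1$, in both cases
\[
h,\tau\ge1/n,\qquad\tau\le\tau_0,\qquad\frac1{n\tau^d}\lesssim\tau_\star^{2a}+e^{-c_*D}.
\]
The radius is always at most $\sqrt d$, and $\log^2n/n\lesssim\tau_\star^{2a}$. Theorem~\ref{thm:partition} and Lemma~\ref{lem:select} now give \eqref{eq:upper}.

For the last assertion, apply \eqref{eq:gnw} with sample size $n_1$ to the GNW candidate, and use $\tau_\star^{2a}\le h_g^{2a}+1/D$.
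\end{proof}

\section{Conclusion}

For every monotone link under our assumptions, the minimax risk of node regression is given by \eqref{eq:rate}. Its three terms come from the label noise, the uncertainty in the position of the regression node, and the chance that this node is isolated. Not knowing the link or the density affects only the constants. We have not determined the constant in the exponential term, and our bounds concern the global risk only. It also remains open whether a polynomial-time estimator attains \eqref{eq:rate} for all monotone links.

\section*{Appendix: Proofs}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{The information modulus}

\begin{proof}[Proof of Lemma~\ref{lem:modulus}]
(a) Since $u\le\arcsin u\le\pi u/2$ and $\theta$ vanishes beyond $h$, we have $I(h)\asymp n\alpha h^d$. Put $\Delta_r(t)=\theta(t)-\theta(t+r)\ge0$. For an integer $m\ge1$, $\Delta_{mr}(t)=\sum_{k=0}^{m-1}\Delta_r(t+kr)$. By Cauchy--Schwarz,
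\begin{equation}\label{eq:doubling}
I(mr)\le m^2I(r)\qquad\text{for all }r>0 .
\end{equation}
As $I$ is nondecreasing, this proves the upper bound. It also gives $I(s)\gtrsim n\alpha h^d(s/h)^2$. Consequently, for each fixed $\lambda$,
\begin{equation}\label{eq:origin}
ns^d[\theta(0)-\theta(\lambda s)]^2\le C_\lambda I(s)\qquad(s\le h).
\end{equation}
For $d\ge2$ this follows from $\theta(0)^2\lesssim\alpha$. For $d=1$ it follows from
\[
\sin^2(\theta(0)-\theta(t))\le\sin^2\theta(0)-\sin^2\theta(t)\le2M_0\alpha t/h .
\]

Now let $m=\lfloor s/r\rfloor$. Since $\Delta_s(t)^2\ge\sum_{k<m}\Delta_r(t+kr)^2$,
\[
I(s)\ge mn\int_{2s}^\infty\Delta_r(t)^2(t/2)^{d-1}dt .
\]
With $b=\theta(0)-\theta(3s)$, we have $\Delta_r\le b$ on $[0,2s]$ and $\int_0^{2s}\Delta_r\le rb$. By \eqref{eq:origin},
\[
n\int_0^{2s}\Delta_r(t)^2t^{d-1}dt\le n(2s)^{d-1}rb^2\lesssim(r/s)I(s).
\]
The two estimates together give $I(r)\lesssim(r/s)I(s)$.

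(b) Let $\lambda=5d$. For $t\le2\lambda r$ we have $\omega_r(t)\le\theta(0)-\theta(3\lambda r)$, and \eqref{eq:origin} bounds both terms. For $t>2\lambda r$ we have $\omega_r(t)=\Delta_{2\lambda r}(t-\lambda r)$ and $t\le2(t-\lambda r)$, so this range contributes $O(I(2\lambda r))$ to the integral term. In the same range, $\omega_r(t)\le\Delta_{3\lambda r}(t')$ for all $t'\in[t-2\lambda r,t-\lambda r]$, so $nr^d\omega_r(t)^2\lesssim I(3\lambda r)$. Conclude by \eqref{eq:doubling}.

(c) Let $\delta=\|x-x'\|>0$. Suppose that a unit vector $e$ satisfies $\langle z_0-x,e\rangle\ge-r_0/2$. The ball of radius $r_0/8$ around $z_0+\frac78r_0e$ lies in $Q$, and its points $z$ satisfy $\langle z-x,e\rangle\ge r_0/4\ge h$. The directions $v$ from $x$ to this ball form a set of spherical measure at least $c$. For each of them $\langle v,e\rangle\ge c$, and $x+[0,h]v\subset Q$ by convexity.

If $\delta\le r_0$, we may take $e=(x-x')/\delta$, after exchanging $x$ and $x'$ if needed. Then $\|x+tv-x'\|\ge t+c\delta$. In polar coordinates around $x$, the left side of (c) is at least $cI(c\delta)\gtrsim I(\delta)$, by \eqref{eq:doubling}. If $\delta>r_0$, take any admissible $e$. Then $\theta(\|x+tv-x'\|)=0$ for $t\le h$, and the left side is at least $cI(h)$.
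\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
It suffices to estimate $I(uh_g)$ for small $u$. A jump at $t_0>0$ gives $\Delta_{uh_g}\gtrsim\sqrt\alpha$ on $((t_0-u)h_g,t_0h_g)$. With Lemma~\ref{lem:modulus}(a), this yields $I(uh_g)\asymp Du$.

Let $K(t)=(1-t)_+^\gamma$, with $t$ measured in units of $h_g$. For $t\ge1/4$, $\alpha K$ is bounded away from $1$, so increments of the angle are comparable to those of $\sqrt{\alpha K}$. The contribution of this range is of order
\[
D\Big(u^{1+\gamma}+u^2\int_u^{3/4}s^{\gamma-2}ds\Big).
\]
This is $Du^{1+\gamma}$, $Du^2\log(1/u)$ or $Du^2$ in the three cases. On $(0,1/2]$, the derivative of the angle is $O(\sqrt{\alpha/t})$, and it is $O(\sqrt\alpha)$ if $\alpha\le1/2$. So $t<1/4$ contributes $O(Du^2)$ when $d\ge2$ or $\alpha\le1/2$. Solving $I(uh_g)\asymp1$ gives the result.
\end{proof}

\subsection{The coarse partition}

\begin{proof}[Proof of Lemma~\ref{lem:coarse}]
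All edges in this proof have color $0$. Put $R=\max(\tau,h)$ and $\eta=M_1h_g/5$. Given $X$, nodes within distance $5\eta$ are joined independently, with probability at least $\alpha/4$.

For each $R$-cube $S$ meeting $Q$, choose a maximal $\eta$-separated set $Y_S\subset S\cap Q$. It has $O((R/h)^d)$ points. For $q\in Y_S$, let $V_q$ be the set of nodes within $\eta$ of $q$, and let $v_q=|V_q|$. These sets cover the nodes in $S$. Over all cubes, each node belongs to a bounded number of them. Call $S$ \emph{sound} if the following hold for all $q,q'\in Y_S$.
\begin{itemize}
\item[(E0)] $v_q\ge c_1nh^d$.
\item[(E1)] Each $U\subset V_q$ with $e^{-c_2D}v_q\le|U|\le v_q/2$ has at least $|U|/2$ neighbors in $V_q\setminus U$.
\item[(E2)] If $\|q-q'\|\le3\eta$, any disjoint $U\subset V_q$ and $U'\subset V_{q'}$ with $|U|\ge v_q/2$ and $|U'|\ge v_{q'}/2$ are joined by an edge.
\end{itemize}

By convexity $|Q\cap B_\eta(q)|\gtrsim h^d$. For small $c_1$, Chernoff's inequality shows that (E0) fails at $q$ with probability at most $e^{-cD}$. Fix $X$ satisfying (E0), so that $\alpha v_q\ge c_1D$. If (E1) fails for a set of size $k$, there is a further set of size $\lfloor k/2\rfloor$ containing its neighbors, and there are no edges to the remaining nodes, of which there are at least $v_q/4$. For small $c_2$ and large $D_0$, this has probability at most
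\[
\big[(ev_q/k)^2e^{-\alpha v_q/16}\big]^k\le e^{-cDk}.
\]
Similarly, (E2) fails for a given pair with probability at most $2^{v_q+v_{q'}}e^{-\alpha v_qv_{q'}/16}\le e^{-cD}$. Each $q$ occurs in a bounded number of such pairs. So $S$ is unsound with probability at most $C(R/h)^de^{-cD}\le Ce^{-cD/2}$, for all small enough $c_*$. The number of nodes in $S$ has second moment $O((nR^d)^2)$. By Cauchy--Schwarz, the fraction $Z$ of nodes in unsound cubes satisfies $\E Z\lesssim e^{-c_3D}$, with $c_3>0$ independent of $c_*$.

Let $\varphi$ be one coordinate of a compatible array, and let $S$ be sound. Let $\mu_q$ be a median of $\varphi$ on $V_q$, and put $U_k=\{i\in V_q:\varphi_i>\mu_q+kh\}$. The set $U_k$ contains $U_{k+1}$ and its neighbors in $V_q$. By (E1), $|U_k|\le v_q\max\{(2/3)^k,e^{-c_2D}\}$. The lower tail is treated in the same way. Since $0\le\varphi\le1$,
\[
\sum_{i\in V_q}|\varphi_i-\mu_q|^{10}\lesssim v_q(h^{10}+e^{-c_2D}).
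\]
By (E2), $|\mu_q-\mu_{q'}|\le h$ when $\|q-q'\|\le3\eta$. As $S\cap Q$ is convex, any two points of $Y_S$ are connected by $O(R/h)$ such steps. Thus all the medians for $S$ are within $CR$ of one another.

Sum over $q$, over coordinates and over cubes. We obtain one center $o_S$ per cube, chosen arbitrarily in $[0,1)^d$ for unsound cubes, such that
\[
\frac1N\sum_S\sum_{i:x_i\in S}\|\xi_i-o_S\|^{10}\lesssim R^{10}+e^{-c_2D}+Z .
\]
Each group of $\Pi_\tau(X)$ lies in one $R$-cube. Integrating \eqref{eq:median} against $s^9ds$ gives the same bound for $W(\Pi_\tau(X))^{10}$. Take $c_*\le\min(c_2,c_3)/11$. By Markov's inequality, $Z\le e^{-10c_*D}$ with probability at least $1-Ce^{-c_*D}$.
\end{proof}

\subsection{Refinement}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
Rounding to the lattice $(r/(2\sqrt d))\mathbb Z^d$ moves a point by at most $r/4$. Suppose that $\rad(\Pi)\le\rho$, with discarded set $E$. Record the rounded medians of the groups, the set $E$, and the rounded positions $z_i$ of its nodes. Since $r\ge1/n$, there are at most $\exp(C\tau^{-d}\log n)$ possible records.

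For $i\notin E$, let $z_i$ be the rounded median of its group if $u_i\le r/2$, and the rounding of $x_i$ otherwise. Then $\|z_i-x_i\|\le r$, and $z_i$ is within $2u_i$ of the rounded median. In lattice units these offsets, set to zero on $E$, form a vector of $\mathbb Z^{dN}$ of squared norm at most $T=16dN(\rho/r)^2$. For $\lambda\ge1$, the number of such vectors is at most
\[
e^{\lambda T}\Big(\sum_{k\in\mathbb Z}e^{-\lambda k^2}\Big)^{dN}\le\exp(\lambda T+4dNe^{-\lambda}).
\]
Take $\lambda=1+2\log_+(r/\rho)$, and let $\mathcal Z_r$ consist of all arrays with such a description.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:truth}]
We first check regularity. Given $x_i,x_k$, the sums in (R1) and (R2) have independent nonnegative terms. For (R2), put $r=\delta_{ik}\wedge h$. In both sums the terms are at most $\sup\omega_r^2\lesssim I(r)/(nr^d)$. By Lemma~\ref{lem:modulus}(b) and (c), the first mean is at most $CwI(r)$ and the second is at least $cwI(r)$. For large $C_1$, Chernoff's inequalities bound each failure probability by $\exp(-cwnr^d)$. As $r\ge\tau/w$, we have $wnr^d\ge n\tau^d\ge\log^5n$. The same bound holds for each cube in (R3). By a union bound, $(X,\theta)$ is regular with probability at least $1-Cn^{-2}$.

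Next condition on $X$, the colors, and the entries of $A$ whose color is not $j$. This fixes $\Pi$ and all brackets. The entries of color $j$ remain independent, with means $\sin^2\theta(\delta_{il})$. If $\rad(\Pi)\le\rho$, choose at each level a bracket $\beta$ covering $(X,\theta)$.

Consider a competitor $\beta'$ and a tested pair with true angle $\psi_0\le\psi<\psi'$. The expected square root of its likelihood ratio is
\[
\sin^2\psi_0\,\frac{\sin\psi'}{\sin\psi}+\cos^2\psi_0\,\frac{\cos\psi'}{\cos\psi}\le\cos(\psi'-\psi)\le e^{-(\psi'-\psi)^2/2}.
\]
The first inequality holds because the left side is nondecreasing in $\psi_0$; if $\psi=0$, its first term is absent. The case $\psi_0\ge\psi>\psi'$ is symmetric. By independence and Markov's inequality, $\beta$ fails to beat $\beta'$ with probability at most $e^{-\Gamma(\beta,\beta')/2}$. So $\beta$ fails to be a winner with probability at most $e^{\ell(r)}e^{-2\ell(r)}\le n^{-2}$. There are $O(\log n)$ levels.
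\end{proof}

\subsection{Averaging and selection}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Condition on the relabeled positions, graph and colors. The partitions are then fixed. By exchangeability, the training nodes, the validation nodes and node $N$ are placed uniformly at random. Write $f_i=f(x_i)$.

\emph{Averaging.} Let $k$ be the number of training nodes in the group $G$ of node $N$. Averaging over which of $n_1+1$ given nodes plays the role of node $N$, we get $\E[1/(k+1)]\le\tau^{-d}/(n_1+1)$. The noise and the event $k=0$ together contribute at most $(2\sigma^2+B^2)\E[1/(k+1)]$ to the risk.

Given that node $N$ is placed at $i$, and given $k\ge1$, the training nodes of $G$ are a uniform subset of $G\setminus\{i\}$. By Jensen's inequality, the expected squared bias is at most the mean of $(f_l-f_i)^2$ over $l\in G\setminus\{i\}$. The sum of these means over $i\in G$ is at most $4\min_t\sum_{i\in G}(f_i-t)^2$. Take for $t$ the value of $f$ at the projection of the median of $G$ onto $Q$. Then $|f_i-t|\le\min(Lu_i^a,2B)$. By concavity, the bias contributes at most $4L^2\rad(\Pi_{h,\tau})^{2a}+16B^2\tau^{-d}/N$. Clipping does not increase the error.

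\emph{Selection.} Condition also on the placement and labels of the training nodes. The $J=O(\log^2n)$ candidates become fixed functions $F_k$ on the set $S$ of other nodes. For $U\subset S$, let $e_k^U$ be the mean of $(F_k(i)-f_i)^2\le4B^2$ over $U$. The validation set $V$ is uniform in $S$, so $\operatorname{Var}(e_k^V)\le4B^2e_k^S/n_1$. With $0/0=0$,
\[
\E(e_k^S-2e_k^V)_+\le\E\frac{(e_k^S-e_k^V)^2}{e_k^S}\le\frac{4B^2}{n_1}.
\]
Let $\zeta_k=n_1^{-1}\sum_{i\in V}\epsilon_i(F_k(i)-f_i)$ and $\Xi=2\sum_k\zeta_k^2/e_k^V$. Then $\E\Xi\le2J\sigma^2/n_1$ and $2|\zeta_k|\le e_k^V/2+\Xi$. The selected index $\hat k$ minimizes $e_k^V-2\zeta_k$, so $e_{\hat k}^V\le3e_k^V+4\Xi$ for every $k$. Given the validation data, node $N$ is uniform in $S\setminus V$, which contains at least half of $S$. Therefore
\[
\Risk(\RPA,f)\le2\E e_{\hat k}^S\le4\E e_{\hat k}^V+\frac{8JB^2}{n_1}\le12\E e_k^V+\frac{CJ}n .
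\]
Finally, $\E e_k^V$ is the risk of candidate $k$.
\end{proof}

\subsection{Lower bounds}

We use Assouad's lemma and the following two-point inequality \citep[Chapter~2]{Tsybakov}. For laws $P,P'$, real targets $t,t'$ and any statistic $T$,
\begin{equation}\label{eq:twopoint}
\E_P(T-t)^2+\E_{P'}(T-t')^2\ge\frac{(t-t')^2}4\Big(\int\sqrt{dP\,dP'}\Big)^2\ge\frac{(t-t')^2}4e^{-\mathrm{KL}(P,P')}.
\end{equation}

\begin{proof}[Proof of \eqref{eq:lower}]
For the first term, reveal $X$. The graph then carries no information on $f$, and the problem becomes ordinary regression with $L^2(p)$ loss. Let $s=c\tau_\star$, and pack $B_{r_0}(z_0)$ with a number of order $s^{-d}$ of disjoint balls $B_s(q_k)$. For a small constant $\kappa$, all functions $\kappa\sum_kb_k(s-\|x-q_k\|)_+^a$ with $b_k\in\{0,1\}$ lie in $\mathcal F$. Changing one $b_k$ gives squared $L^2(p)$ distance of order $s^{2a+d}$ and divergence $O(ns^{2a+d})=O(1)$. Assouad's lemma gives the lower bound $c\tau_\star^{2a}$.

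For the other terms, let $0<s\le r_0/4$ and $f_s(x)=\kappa s^a\cos(\pi\langle x,e_1\rangle/s)$, which lies in $\mathcal F$ for small $\kappa$. Take $x\in B_{r_0/2}(z_0)$ and $x'=x+se_1$, so that $f_s(x')=-f_s(x)$. Reveal $x_1,\dots,x_n$. The laws of the data given $x_N=x$ and given $x_N=x'$ have affinity $\chi^n$, where
\[
\chi=\int\cos\big(\theta(\|z-x\|)-\theta(\|z-x'\|)\big)p(z)dz .
\]
Splitting the integral according to which of $x,x'$ is nearer to $z$ gives $1-\chi\lesssim I(s)/n$. Also $\chi\ge c$, because the cosine equals $1$ outside two balls of radius $h_g\le r_0/8$. Hence $\chi^n\ge e^{-CI(s)}$.

The identity $f_s(x)^2+f_s(x+se_1/2)^2=\kappa^2s^{2a}$ shows that $\int_{B_{r_0/2}(z_0)}f_s^2\gtrsim s^{2a}$. Integrating \eqref{eq:twopoint} over $x$ and using $p\ge p_0$, we obtain
\[
\Risk(\hat f,f_s)\gtrsim s^{2a}e^{-CI(s)} .
\]
The choice $s=r_\star/2$ has $I(s)\le1$ and gives the second term. The choice $s=r_0/4$ has $I(s)\lesssim D$ and gives the third.
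\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:disconnected}]
Let $m=\lfloor1/(4h_g)\rfloor$, and let $Q$ be the union of the balls of diameter $h_g$ centered on $3h_g\{1,\dots,m\}^d$. The uniform density on $Q$ satisfies \eqref{eq:old} for $r\le1$. Two nodes are joined exactly when they lie in the same ball. The law of the data is thus the same for all values of $x_N$ in one ball. Applying the previous argument within each ball, with $s=h_g/8$, gives the lower bound $ch_g^{2a}$.

Let $k=\lfloor m/(2\sqrt D)\rfloor$. If $k=0$, then $1/D\lesssim h_g^{2a}$ and we are done. Otherwise $kh_g\asymp D^{-1/2}$. Take $f(x)=\kappa\langle x,e_1\rangle$. For at least half of the balls, the translate by $3kh_ge_1$ is again one of the balls. Let $T$ exchange such a pair by translation and fix the rest of $Q$. It preserves $p$ and the graph. The law of $(A,y)$ given $x_N=Tx$ under $f$ is therefore its law given $x_N=x$ under $f\circ T$. The divergence from the law given $x_N=x$ under $f$ is $O(nh_g^d(kh_g)^2)=O(1)$. For $x$ in the first ball, the targets differ by $3\kappa kh_g$. Integrating \eqref{eq:twopoint} over $x$ gives $c/D$.
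\end{proof}

\end{document}
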